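# Consistency of Residual Calibration via a Single Likelihood Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc calibration is expected to recover the true class probabilities as the calibration set grows. Wang, Yu and Ming (2026) proved that their Local Adaptive Probability Estimation (LAPE) does so in probability, through a uniform analysis of a leave-one-out risk with dependent summands. We give a short direct proof. Specifically, we compare the selected candidate with the purely local candidate on the same neighborhood. One use of the arithmetic–geometric mean inequality then reduces consistency to the convergence of class frequencies. The proof uses a subset of the original assumptions and gives almost sure convergence. Furthermore, it extends in a few lines to vanishing class probabilities and to stable anchors fitted on the calibration data.

## 1 Introduction

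The confidence scores of an accurate classifier can be poor estimates of its class probabilities (Guo et al., 2017). LAPE (Wang et al., 2026) corrects such scores by mixing a global prediction, called the anchor, with the label frequencies of nearby calibration samples. A local leave-one-out (LOO) likelihood selects the neighborhood size and the mixing weight. The main theorem of that paper, Theorem 5.1, states that the resulting estimator is consistent.

Nearest-neighbor frequencies are classically consistent, so the difficulty is to show that the selection discards a wrong anchor. The original proof, which to our knowledge is the only earlier one, first shows that the LOO objective is uniformly close to its conditional expectation. This takes a truncated loss, McDiarmid's inequality, and a further estimate to remove the truncation. It then bounds the risk of biased candidates from below, evaluates the risk of a consistent competitor, and reaches a contradiction. This leads to a natural question: *can consistency be read off the optimality of the selected candidate, without analyzing its risk?*

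We show that it can. Our contributions are the following.

1. We prove the consistency theorem from one concentration bound for sums of independent indicators and one deterministic chain of inequalities, displayed in (7).
2. We obtain almost sure convergence under fewer assumptions.
3. We extend the result to classes of probability zero and to data-dependent anchors that are locally stable.

## 2 Preliminary

### 2.1 Problem Setup

We recall the estimator of Wang et al. (2026). Let $(x_i,y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)\in\mathcal X\times[K]$, where $[K]=\{1,\dots,K\}$. The first $n$ pairs form the calibration set. The target is the vector $p(x)$ with coordinates $p(k;x)=\mathbb P(Y=k\mid X=x)$. We are given a feature map $\phi:\mathcal X\to\mathbb R^{d_z}$ and an anchor $\pi^{\rm anchor}$, which maps $\mathcal X$ to the probability simplex $\Delta^{K-1}$.

**Neighborhoods.** For a test point $x$, put $z=\phi(x)$, $z_i=\phi(x_i)$ and $d_i=\|z_i-z\|_2$. Order the distances as $d_{(1)}\le\dots\le d_{(n)}$, and set

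$$
\mathcal N_m=\{i\le n:d_i\le d_{(m)}\},\qquad
\sigma_n=d_{(\lfloor\sqrt n/2\rfloor)},\qquad
w_i^{(m)}=\frac{\exp(-d_i^2/\sigma_n^2)}{\sum_{j\in\mathcal N_m}\exp(-d_j^2/\sigma_n^2)}.
$$

The smoothed local frequency and its LOO version, for $i\in\mathcal N_m$, are

$$
\tilde p_0(k;m)=\frac{\sum_{j\in\mathcal N_m}\mathbb I(y_j=k)+1/K}{m+1},\qquad
\tilde p_{-i}(k;m)=\frac{\sum_{j\in\mathcal N_m\setminus\{i\}}\mathbb I(y_j=k)+1/K}{m}. \tag{1}
$$

**Selection.** Let $\mathcal M_n\subseteq[n]$ and $\mathcal A_n\subseteq[0,1]$ be deterministic candidate sets; $\mathcal A_n=[0,1]$ is allowed. Let $(m^*,\alpha^*)\in\mathcal M_n\times\mathcal A_n$ be any measurably chosen minimizer of

$$
\mathcal J_n(m,\alpha)=-\sum_{i\in\mathcal N_m}w_i^{(m)}
\log\Big((1-\alpha)\,\pi^{\rm anchor}(y_i;x_i)+\alpha\,\tilde p_{-i}(y_i;m)\Big). \tag{2}
$$

The LAPE estimator is the probability vector $\hat p_n(x)$ with coordinates

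$$
\hat p_n(k;x)=(1-\alpha^*)\,\pi^{\rm anchor}(k;x)+\alpha^*\,\tilde p_0(k;m^*). \tag{3}
$$

### 2.2 Motivation

Every summand of (2) involves every label in the neighborhood. Two observations let us avoid studying this dependence.

**Observation 1.** The objective evaluates $\tilde p_{-i}$ only at the label $y_i$, and deleting sample $i$ lowers that class count by exactly one. Hence all neighbors of the same class have the same LOO frequency.

**Observation 2.** The candidates $(m^*,\alpha^*)$ and $(m^*,1)$ are scored on the same samples with the same weights. Hence their likelihoods can be compared sample by sample.

Observation 2 turns optimality into a lower bound on an average of square roots of likelihood ratios. Observation 1 lets us group this average into $K$ terms, one per class.

## 3 Theoretical Results

This section states the results and interprets the argument. The assumptions and complete proofs are in Appendix B. Assumptions 1–4 are all contained in Assumptions B.2–B.7 of Wang et al. (2026), so the following theorem includes their Theorem 5.1.

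**Theorem 3.1 (Strong consistency of LAPE).** *Suppose Assumptions 1–4 hold. Let the test point $x$ be either an independent copy of $X$, or a fixed point such that $\phi(x)$ lies in the support of $\phi(X)$ and $p(x)=p_\phi(\phi(x))$, with $p_\phi$ as in Assumption 2. Then $\hat p_n(x)\to p(x)$ almost surely. In particular, for every $\varepsilon>0$,*

$$
\lim_{n\to\infty}\mathbb P\big(\|\hat p_n(x)-p(x)\|_2>\varepsilon\big)=0.
$$

The anchor appears only in the deterministic part of the proof, and so does the positivity of $p(x)$. Both hypotheses can be relaxed.

**Proposition 3.2 (Extensions).** *Theorem 3.1 remains true after either or both of the following changes.*

*(i) The coordinates of $p_\phi$ may vanish.*

*(ii) In place of Assumption 3, the anchor vectors may depend arbitrarily on $n$ and on the calibration data, provided that*

$$
\omega_n:=\max_{i\le n:\ d_i\le\sigma_n}\|\pi^{\rm anchor}(x_i)-\pi^{\rm anchor}(x)\|_2\to0\quad\text{almost surely.}
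$$

Part (ii) applies, for example, to the $V$-fold cross-fitted anchors of Wang et al. (2026, Section 3.2) under two conditions. The $V+1$ fitted calibrators should share a fixed Lipschitz constant in feature space, and the differences between their predictions at $x$ should tend to zero almost surely.

**Geometric Interpretation.** Coordinatewise square roots place probability vectors on the unit sphere. The Hellinger affinity $\sum_k\sqrt{p(k;x)\hat p_n(k;x)}$ is the cosine of the angle between the truth and the estimate. The likelihood comparison forces this cosine to be at least $1-o(1)$, so the angle closes. We never need the limit of $\alpha^*$, and correct and incorrect anchors are handled together.

## 4 Conclusion

LAPE is consistent because local class frequencies converge and the selected mixture scores at least as well as those frequencies on its own neighborhood. The arithmetic–geometric mean inequality links these two facts directly.

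**Limitation.** Like the original theorem, ours assumes that the features determine the conditional label distribution and that $\alpha=1$ is a candidate. It does not show that LAPE improves on its anchor at a given sample size.

## Appendix A. Related Work

**Nearest-neighbor estimation.** The consistency of weighted nearest-neighbor averages is classical (C. J. Stone, 1977; Biau and Devroye, 2015). Steps 1 and 2 below are standard arguments of this kind. They do not by themselves control the contribution of the anchor.

**Data-driven mixtures.** M. Stone (1974) chose the shrinkage of multinomial frequencies by cross-validation. Olkin and Spiegelman (1987) mixed parametric and kernel density estimates with a likelihood-based weight, and Mazo and Portier (2020) found the limit of a modified LOO version of that weight. These works select one global weight, whereas LAPE selects a weight and a neighborhood for each query.

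**Hellinger analysis of likelihood.** Passing from a likelihood comparison to square roots of likelihood ratios is a standard way to prove consistency of maximum likelihood estimators; see van de Geer (1993). Inequality (7) adapts this device, with the LOO frequency in the role of the true density.

**Position of this proof.** The closest work is Wang et al. (2026). From it we take the use of a competitor with $\alpha=1$, the bound $w_i^{(m)}\le e/m$, and the conditional use of Hoeffding's inequality over the grid. None of its lemmas is invoked. Our addition is to place the competitor on the selected neighborhood and group the comparison by class. Table 1 shows what this removes.

*Table 1: Ingredients of the two proofs.*

| Task | Wang et al. (2026) | This paper |
|---|---|---|
| Shrinking neighborhoods | Volume and Chernoff bounds | Law of large numbers |
| Class frequencies | Hoeffding | Hoeffding |
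| Concentration of the LOO objective | Truncation, McDiarmid, removal of truncation | Not needed |
| Risk of a biased candidate | Conditional Jensen, Pinsker | Not needed |
| Risk of the competitor | Further concentration, continuity of entropy | Not needed |
| Conclusion | Contradiction, bias–variance split | Inequality (7) |

## Appendix B. Technical Proofs

### B.1 Notations

Let $\mathcal Z$ be the support of $Z=\phi(X)$, and let $m_{\min,n}=\min\mathcal M_n$. The unweighted and weighted frequencies of class $k$ are

$$
F_k(m)=\frac1m\sum_{i\in\mathcal N_m}\mathbb I(y_i=k),\qquad
W_k(m)=\sum_{i\in\mathcal N_m}w_i^{(m)}\,\mathbb I(y_i=k).
$$

### B.2 Assumptions

The labels in parentheses identify the assumptions of Wang et al. (2026) that contain ours. The constant $L$ is the larger of their Lipschitz constants for $p_\phi$ and the anchor.

**Assumption 1 (Features; their B.3).** $Z$ has a Lebesgue density.

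**Assumption 2 (Class probabilities; their B.2, B.4, B.6).** There is an $L$-Lipschitz map $p_\phi:\mathcal Z\to\Delta^{K-1}$ with positive coordinates such that $p(X)=p_\phi(Z)$ almost surely.

**Assumption 3 (Anchor; their B.5).** For all $x,x'\in\mathcal X$,
$$\|\pi^{\rm anchor}(x)-\pi^{\rm anchor}(x')\|_2\le L\|\phi(x)-\phi(x')\|_2.$$

**Assumption 4 (Candidates; their B.7).** $1\in\mathcal A_n$, $\log n=o(m_{\min,n})$, and $\max\mathcal M_n\le\lfloor\sqrt n/2\rfloor$.

We do not use their compactness and volume conditions, their bounds and smoothness for the density, their lower bound on the anchor, or their restriction on the size of $\mathcal A_n$.

### B.3 Preliminary Lemma

The only concentration inequality we need is the following.

**Lemma B.1 (Hoeffding, 1963, Theorem 2).** *Let $\xi_1,\dots,\xi_m$ be independent with values in $[0,1]$. Let $S=\sum_iv_i\xi_i$ for constants $v_i\ge0$, not all zero. Then, for every $\varepsilon>0$,*

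$$
\mathbb P(|S-\mathbb ES|>\varepsilon)\le2\exp\Big(-2\varepsilon^2\Big/\sum_iv_i^2\Big).
$$

### B.4 Proof of Theorem 3.1

Almost every $x$ satisfies $z\in\mathcal Z$ and $p(x)=p_\phi(z)$. By Fubini's theorem, it suffices to treat a fixed such $x$. Write $p_k=p(k;x)$ and $\hat p_k=\hat p_n(k;x)$. Since $Z$ has a density, the distances $d_i$ are almost surely positive and distinct, so $\sigma_n>0$ and $|\mathcal N_m|=m$.

**Step 1: Localization.** Every ball centered at $z$ has positive probability. By the strong law of large numbers, it almost surely contains more than $\sqrt n/2$ of $z_1,\dots,z_n$ for all large $n$. Taking radii $1,\frac12,\frac13,\dots$ gives $\sigma_n\to0$ almost surely.

For $m\in\mathcal M_n$ and $i\in\mathcal N_m$, Assumption 4 gives $d_i\le\sigma_n$. The unnormalized weights therefore lie in $[1/e,1]$, and $w_i^{(m)}\le e/m$.

**Step 2: Frequency convergence.** Fix $m\in\mathcal M_n$ and $k\in[K]$, and condition on $x_1,\dots,x_n$. The labels are then independent with laws $p_\phi(z_i)$. Both $F_k(m)$ and $W_k(m)$ have the form $S=\sum_{i\in\mathcal N_m}v_i\,\mathbb I(y_i=k)$, with constants $0\le v_i\le e/m$ that sum to one. Hence $\sum_iv_i^2\le e/m$, and the conditional mean of $S$ is within $L\sigma_n$ of $p_k$. Applying Lemma B.1 and taking expectations gives

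$$
\mathbb P\big(|S-p_k|>L\sigma_n+\varepsilon\big)\le2\exp(-2\varepsilon^2m_{\min,n}/e).
$$

By Assumption 4, the right side is at most $2n^{-3}$ for large $n$. For each $n$ there are at most $2Kn$ such sums $S$. A union bound, the Borel–Cantelli lemma for each rational $\varepsilon>0$, and Step 1 yield

$$
\max_{m\in\mathcal M_n,\ k\in[K]}\big(|F_k(m)-p_k|+|W_k(m)-p_k|\big)\to0\quad\text{almost surely.} \tag{4}
$$

**Step 3: Completing the proof.** Fix an outcome on which $\sigma_n\to0$ and (4) holds. The remainder is deterministic. Write $(m,\alpha)=(m^*,\alpha^*)$, and drop $m$ from $F_k(m)$, $W_k(m)$ and $w_i^{(m)}$.

By (1), every neighbor $i$ with label $k$ has the same value $\tilde p_{-i}(k;m)=g_k$, where

$$
g_k:=F_k-\frac{1-1/K}{m}\ \longrightarrow\ p_k>0. \tag{5}
$$

Take $n$ large enough that every $g_k$ is positive. Since $g_k\le1$, we have $\tilde p_0(k;m)=(mg_k+1)/(m+1)\ge g_k$. Together with Assumption 3 and (3), this gives, for $i\in\mathcal N_m$,

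$$
q_i:=(1-\alpha)\,\pi^{\rm anchor}(y_i;x_i)+\alpha\,g_{y_i}\ \le\ \hat p_{y_i}+L\sigma_n. \tag{6}
$$

The pair $(m,1)$ is a candidate, so $\mathcal J_n(m,\alpha)\le\mathcal J_n(m,1)$. By (2), this says that $\prod_{i\in\mathcal N_m}(q_i/g_{y_i})^{w_i}\ge1$. Take the square root, apply the weighted arithmetic–geometric mean inequality, and use (6) to group the terms by class:

$$
1\le\prod_{i\in\mathcal N_m}\Big(\frac{q_i}{g_{y_i}}\Big)^{w_i/2}
\le\sum_{i\in\mathcal N_m}w_i\sqrt{\frac{q_i}{g_{y_i}}}
\le\sum_{k=1}^K\frac{W_k}{\sqrt{g_k}}\,\sqrt{\hat p_k+L\sigma_n}. \tag{7}
$$

By (4) and (5), $W_k/\sqrt{g_k}\to\sqrt{p_k}$. Also $\sqrt{\hat p_k+L\sigma_n}\le\sqrt{\hat p_k}+\sqrt{L\sigma_n}$ and $\hat p_k\le1$. Thus (7) gives $\sum_k\sqrt{p_k\hat p_k}\ge1-o(1)$. Since $p(x)$ and $\hat p_n(x)$ are probability vectors,

$$
\|\hat p_n(x)-p(x)\|_2^2
\le4\sum_{k=1}^K\big(\sqrt{\hat p_k}-\sqrt{p_k}\big)^2
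=8\Big(1-\sum_{k=1}^K\sqrt{p_k\hat p_k}\Big)\longrightarrow0.
$$

This proves almost sure convergence, and hence convergence in probability. ∎

### B.5 Proof of Proposition 3.2

Steps 1 and 2 use neither the positivity of $p_\phi$ nor the anchor, and (4) covers all candidate sizes at once. Only Step 3 needs attention.

(i) If class $k$ occurs in $\mathcal N_m$, then $F_k\ge1/m$, so $g_k\ge F_k/K>0$. Classes that do not occur contribute nothing to the sum over $i$ in (7), so (7) holds with their coefficients $W_k/\sqrt{g_k}$ defined as zero. Since $W_k\le eF_k$, every coefficient is at most $e\sqrt{KF_k}$. When $p_k=0$, it therefore tends to $0=\sqrt{p_k}$ by (4). The rest of Step 3 is unchanged.

(ii) Assumption 3 is used only in (6). Replace $L\sigma_n$ by $\omega_n$ from that line onward. ∎
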